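\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\title{A paramagnet that is not annealed: Absence of spin glass order in the spin SYK model at large fixed $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spin SYK model consists of $N$ qubits with an independent Gaussian coupling for every Pauli string of weight $p$.
Its quenched and annealed free energies differ at low temperature, as they do in a spin glass.
Swingle and Winer nevertheless predicted that it never orders if $p$ is large enough.
We prove this for all $p$ above an absolute constant, which we do not compute.
With $p$ fixed and $N\to\infty$, the replica overlap vanishes at every positive temperature, and the Edwards-Anderson parameter vanishes in the ground state.
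We also show that, up to errors which vanish as $p\to\infty$ uniformly in $0<T\le1$, the entropy per qubit is $\log2$ and the response to a uniform field of order $T^{1-1/p}$ is that of a free spin with moment $T^{1/p}$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Opening remarks}

The Sachdev-Ye-Kitaev (SYK) model~\cite{SY} is a strongly interacting random system that does not freeze.
Its quenched and annealed free energies agree at all temperatures~\cite{ACKK}, and both are now known to be given by the Schwinger-Dyson equations~\cite{He}.
Spins cannot imitate this behavior exactly.
Baldwin and Swingle showed that in Gaussian mean-field spin models the two free energies must separate at low temperature~\cite{BS20}.

The same authors later observed that this separation need not signal a glass~\cite{BS23}.
According to their min-max prescription, the replicated action is maximized over the replica overlap separately for each value of the self-overlap, and only then minimized over the self-overlap.
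The annealed saddle point can be eliminated in the first step, leaving a different saddle point that also has zero replica overlap.
The prescription has since been proved for convex classical models~\cite{Chen} and for transverse-field models~\cite{MW1}, and replica order is known to be absent in the Sherrington-Kirkpatrick model at large transverse field~\cite{MW2}.

In that last example the glass is suppressed by an external field.
The more interesting question is whether random interactions between spins, with nothing added, can avoid glassiness all the way to zero temperature.
We show here that they can.

\subsection{An example --- the spin SYK model}

Let $\sigma_I$ run over the Pauli strings that act non-trivially on exactly $p$ of $N$ qubits, and let the $J_I$ be independent standard Gaussians.
The model~\cite{ES,SW} is
\begin{equation}
H=\sqrt v\sum_IJ_I\sigma_I,\qquad v=N\Big/3^p\binom Np .
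\end{equation}
For a field $x\in\mathbb R^{3N}$ we write $Z(x)=\Tr\exp(-\beta H+x\cdot\sigma)$, where $x\cdot\sigma=\sum_{i,a}x_i^a\sigma_i^a$.
Jensen's inequality applied to a single basis state gives $\E Z(0)\ge\exp(3^{-p}\beta^2N/2)$.
On the other hand, $\E\|H\|=O(N)$ by the non-commutative Khintchine inequality.
The quenched and annealed free energies therefore differ once $\beta$ exceeds a constant times $3^p$.

Formally, a saddle point without replica order describes one spin coupled to a Gaussian bath~\cite{BM}.
The bath covariance $K$ is tied to the autocorrelation function $G$ of the spin by
\begin{equation}\label{eq:kappa}
K(t)=\kappa(G(t)),\qquad\kappa(r)\equiv\tfrac p3r^{p-1}.
\end{equation}
Swingle and Winer~\cite{SW} found two solutions.
In the annealed one, the spin is trapped by its own bath and $G$ does not decay.
In the other, $G(t)\sim t^{-2/p}$ as in SYK, and the spin sits at the critical point of the SU(2) spin-boson model~\cite{WV}.
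Combining the min-max prescription with exact diagonalization, they predicted that the second solution describes the quenched system at all temperatures for $p\ge5$, with no Edwards-Anderson order and with extensive entropy at low temperature.

Some restriction on $p$ is expected, since the replica equations for $p=3$ numerically show a glass transition~\cite{ZKA}.
Rigorous work on the model has addressed its density of states and ground state energy~\cite{ES,AGK,BKM}.
We know of no previous proof of the prediction for any fixed $p$; see Ref.~\cite{GRHS} for recent numerical work on related models.

\subsection{Summary of results}

Spin glass order is a spontaneous magnetization along a direction that depends on the couplings.
We test for it by letting a small field point in the most favorable direction.
With $E_0$ denoting the lowest eigenvalue, define
\begin{equation}
\chi_N(r)=\frac1N\max_{|x|\le r\sqrt N}\log\frac{Z(x)}{Z(0)},\qquad
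e(h)=\limsup_{N\to\infty}\frac1N\E\max_{|x|\le h\sqrt N}\big[E_0(H)-E_0(H-x\cdot\sigma)\big].
\end{equation}
Let $Q=(3N)^{-1}\sum_{i,a}\sigma_i^a\otimes\sigma_i^a$ be the overlap of two replicas.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0$ such that the following hold for every fixed $p\ge p_0$.

(a) For every $\beta\in(0,\infty)$,
\[
\lim_{r\downarrow0}\limsup_{N\to\infty}\frac{\E\chi_N(r)}r=0\qquad\text{and}\qquad\lim_{N\to\infty}\E\langle Q^2\rangle=0 .
\]

(b) For every $h>0$, $e(h)\le1.1\,h^{p/(p-1)}$.
In particular, the maximum of $N^{-1}\sum_{i,a}\langle\sigma_i^a\rangle^2$ over all ground states tends to zero in probability.
\end{theorem}

The last statement follows from the bound on $e(h)$ because a ground state with magnetization $m\in\mathbb R^{3N}$ gains energy $h\sqrt N|m|$ in a field parallel to $m$.

The second theorem identifies the phase.
A real number $b$ in the argument of $Z$ stands for the field $(0,0,b)$ on every site, so the physical field is $b/\beta$.

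\begin{theorem}\label{thm:phase}
For all $\delta>0$ and $B<\infty$ there is a $p_1$ such that, for every fixed $p\ge p_1$ and every $\beta\ge1$:

(a) if $|b|\le B\beta^{1/p}$, then
$\displaystyle\limsup_{N\to\infty}\Big|\frac1N\E\log\frac{Z(b)}{Z(0)}-\log\cosh(\beta^{-1/p}b)\Big|\le\delta$;

(b) the von Neumann entropy $S$ of the Gibbs state satisfies $\liminf_{N\to\infty}N^{-1}\E S\ge\log2-\delta$.
\end{theorem}

In both theorems the threshold on $p$ is independent of $\beta$.
Thus part (b) is an extensive zero-temperature entropy, and part (a) exhibits the SYK scaling dimension $1/p$ at fixed $p$.
Uniformity in $\beta$ is also the main difficulty, because corrections of order $1/p$ accumulate over $\log\beta$ scales.

The proof uses neither the replica trick nor the min-max prescription, but it follows their logic in treating the self-overlap as a conventional order parameter.
Sec.~\ref{sec:single} shows that the time average $\bar G$ of a solution of Eq.~\eqref{eq:kappa} cannot lie in a certain window just below $\beta^{-2/p}$.
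Sec.~\ref{sec:cavity} derives Eq.~\eqref{eq:kappa} for the quenched system, allowing for an arbitrary glassy component.
Sec.~\ref{sec:selection} adds an annealed random field conjugate to $\bar G$.
When this field is strong, bounds from higher temperatures place $\bar G$ below the window.
As the field is removed, convexity allows $\bar G$ to jump only downward, so it cannot cross the window.
This is what excludes a first-order transition into the glass.

Several tools come from elsewhere.
We use an infrared bound in the style of Ref.~\cite{DLS}, Pizzo's multiscale method~\cite{Pizzo,BBKM}, the cavity viewpoint of Ref.~\cite{ASS}, and the pinning lemma~\cite{Mon,BH}.
Auxiliary degrees of freedom were used to factorize time-ordered correlations by He~\cite{He}, for the annealed SYK model; Sec.~\ref{sec:factor} is a version of this for quenched spins.

\section{The single-spin problem}\label{sec:single}

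\subsection{A forbidden window}

Imaginary time is a circle of length $\beta$, and $\T$ denotes time ordering.
For $\nu\in2\pi\mathbb Z/\beta$ we write $\hat f(\nu)=\int_0^\beta f(t)\cos\nu t\,dt$, and $\bar f=\hat f(0)/\beta$.
A kernel is \emph{reflection positive} (RP) if, for some finite measure $\mu$ on $[0,\infty)$,
\[
K(t)=\int D_\omega(t)\,\mu(d\omega),\qquad D_\omega(t)=\frac{\cosh\omega(\beta/2-t)}{\cosh(\beta\omega/2)} .
\]
RP kernels form a cone that is closed under products.
They satisfy $\hat K\ge0$, and both $K$ and $K''$ are non-negative, symmetric about $\beta/2$, and decreasing on $(0,\beta/2]$.

Let $\phi(t)\in\mathbb R^3$ be Gaussian, with independent components of RP covariance $K$.
For $x\in\mathbb R^3$ put $h=x/\beta$ and
\[
z(x)=\E_\phi\Tr\T\exp\int_0^\beta(\phi(t)+h)\cdot\sigma\,dt .
\]
Let $G^a_x(t)=\langle\sigma^a(t)\sigma^a(0)\rangle$ be the corresponding correlator, and $G_x=\frac13\sum_aG_x^a$.
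If $\mu$ has finitely many atoms, none at zero, these are thermal quantities for the Hamiltonian
\begin{equation}\label{eq:sb}
\sum_i\omega_i\,a_i^\dagger\cdot a_i-(\phi+h)\cdot\sigma,\qquad\phi=\sum_i\lambda_i(a_i+a_i^\dagger).
\end{equation}
A mode contributes mass $\lambda^2\coth(\beta\omega/2)$ to $\mu$ and $2\lambda^2\omega/(\omega^2+\nu^2)$ to $\hat K(\nu)$.
All correlators are continuous in $K$ in the uniform norm, and none of our estimates depends on the number of modes.
We therefore use Eq.~\eqref{eq:sb} for every RP kernel, with an approximation understood.

The function $\log z$ is convex and radial, and $\Delta z/z=3\bar G_x$.
Hence
\begin{equation}\label{eq:zfacts}
z(x)\ge z(0),\qquad|\nabla\log z|^2\le3\bar G_x,\qquad0\le\nabla^2\log z\le3\bar G_x .
\end{equation}
If $\phi$ is the field of any subset of the modes, with covariance $K'$, and $Y$ is a product of spin insertions, Gaussian integration by parts gives
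\begin{equation}\label{eq:ibp}
\langle\T\phi^a(0)Y\rangle=\int_0^\beta K'(t)\langle\T\sigma^a(t)Y\rangle\,dt .
\end{equation}
Two insertions of $\phi^a$ produce the corresponding double integral, plus their contraction $K'$.

Throughout the paper, $g\equiv\beta^{-2/p}$.

\begin{proposition}\label{prop:single}
Fix $B<\infty$ and let $\beta\ge1$.
Suppose that $G$ and $K=\kappa(G)-k$ are RP, with $0\le k\le1/(\beta^2g)$.
Suppose also that, for a probability measure $\pi$ on $\mathbb R^3$,
\[
G=\int G_x\,\pi(dx),\qquad g\int|x|^2\pi(dx)\le B^2,\qquad\bar G\le g .
\]
If $p$ is large enough, depending only on $B$, then:

(a) $\bar G\le(1-1/p)g$;

(b) $\bar G_x\le Cg(1+\sqrt g\,|x|)$ for all $x$;

(c) $\log[z(x)/z(0)]=\log\cosh(\sqrt g\,|x|)+o(1)$, uniformly for bounded $\sqrt g\,|x|$.
\end{proposition}

In this section $C$ is an absolute constant, and $o(1)$ vanishes as $p\to\infty$ uniformly in everything except $B$.
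We use the norms $\|X\|_d$ of App.~\ref{app}.
They bound the contribution of an operator $X$ that is inserted at distance at least $d$ from all others.

\subsection{An infrared bound}

For the Hermitian operator $X=\phi^a-\hat K(0)\sigma^a$, Eq.~\eqref{eq:ibp} shows that the autocorrelation function has Fourier transform
$\hat K(\nu)+[\hat K(0)-\hat K(\nu)]^2\hat G^a_x(\nu)$.
An autocorrelation function is non-negative, so its transform is largest at $\nu=0$.
Averaging over $a$ and $x$ gives
\[
[\hat K(0)-\hat K(\nu)]\,\hat G(\nu)\le1 .
\]
Given $t\le\beta/2$, choose $\nu$ with $1\le\nu t\le5$.
We have $|D_\omega'(t)|\le\omega e^{-\omega t}\tanh(\beta\omega/2)$ and $\hat D_\omega(\nu)=2\omega\tanh(\beta\omega/2)/(\omega^2+\nu^2)$.
Thus $t^2|D_\omega'(t)|$ is at most $C\hat D_\omega(\nu)$, and also at most $C[\hat D_\omega(0)-\hat D_\omega(\nu)]$.
It follows that $t^4|G'(t)K'(t)|\le C$, which by Eq.~\eqref{eq:kappa} reads $|(G^{p/2})'|\le C/t^2$.
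Integrating from $\beta/2$, where $G\le\bar G\le g$, we find
\begin{equation}\label{eq:IR}
G(t)\le(C/t)^{2/p},\qquad K(t)\le\kappa(G(t))\le Cp\,t^{-2+2/p}\qquad(0<t\le\beta/2).
\end{equation}
This has the right power of $t$, but it permits a strongly coupled bath.
The rest of the section shows that the bath is weak at every scale.

\subsection{The dressed spin}

Let $\Lambda_j=p^2c_0^{\,j}$, where $c_0\le1/4$ is an absolute constant fixed below.
Let $M=p^{1/8}$, and stop at the last index $j_*$ for which $\beta\Lambda_j\ge M$.
Write $K_j^<$ for the part of $K$ with $\omega<\Lambda_j$.
The expected moment and the strength of the slow bath at scale $j$ are
\begin{equation}
\zeta_j=\Lambda_j^{1/p},\qquad\gamma_j=\zeta_j^2\hat K_j^<(0)/\Lambda_j .
\end{equation}
Mode by mode, $K_j^<(0)\le C\Lambda_j\hat K_j^<(0)$.
Eq.~\eqref{eq:IR} and $K\le p/3$ give $\gamma_0\le C/p$.

We discretize the fast modes in order to limit their thermal entropy.
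Divide the frequencies above $\Lambda_{j_*}$ into bins of relative width at most $(\beta\omega)^{-100}$, with the $\Lambda_j$ among the endpoints and with at most $C(\beta\omega)^{101}$ bins below $\omega$.
Raise each frequency to the top of its bin, keeping $\lambda^2\omega$ fixed.
Then merge the modes in each bin, and discard those above a very high cutoff.
Let $K_j$ be the kernel of the resulting modes that came from $\omega\ge\Lambda_j$.
Apart from the cutoff, this procedure lowers the contribution of a mode to $\hat K(\nu)$ by a fraction between $0$ and $3(\beta\omega)^{-100}$.
Since $\mu([0,\omega])\le CK(1/\omega)\le Cp\,\omega^{2-2/p}$, we obtain
\begin{equation}\label{eq:disc}
K=K_j+K_j^<+\delta_j,\qquad\hat\delta_j\ge0,\qquad\beta^2\zeta_j^2\delta_j(0)\le p^{-10}.
\end{equation}

Let $A_j$ be the Hamiltonian~\eqref{eq:sb} for the modes of $K_j$ at $h=0$, shifted so that its lowest eigenvalue is zero.
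It commutes with the total angular momentum $\mathbf L$, which is half-integer.
If its ground space is two-dimensional, with projector $P$, that space therefore carries spin $1/2$.
By the Wigner-Eckart theorem,
\[
P\sigma^aP=W_j\,s^aP,\qquad s^a\equiv2P\mathbf L^aP+(1-P),
\]
for a real number $W_j$.
The operators $s^a$ are Hermitian unitaries that commute with $A_j$ and act as Pauli matrices on the ground space.
We prove two statements by induction on $j$.
\begin{itemize}
\item[(I)] The ground space of $A_j$ is two-dimensional, the gap above it is at least $\Lambda_j/2$, $W_j>0$, and
$|(\psi,\sigma^a\psi)|\le2W_j\|\psi\|\,\|(1+A_j/\Lambda_j)^{1/2}\psi\|$ for all $\psi$.
\item[(II)] $W_j\le\frac32\zeta_j$ and $\gamma_j\le p^{-1/2}$.
\end{itemize}
Statement (I) implies $\pm\sigma^a\le2W_j(1+A_j/\Lambda_j)$.
Splitting $\psi$ into $P\psi$ and $(1-P)\psi$ and using the gap, we deduce
\begin{equation}\label{eq:form}
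|(\psi,(\sigma^a-W_js^a)\psi)|\le C_1W_j\|\psi\|\,\|(A_j/\Lambda_j)^{1/2}\psi\| .
\end{equation}
Here $C_1$ does not depend on $c_0$, and we fix $c_0$ so that $C_1\sqrt{2c_0}\le1/2$.

Assume (I) and (II) at $j-1$.
Let $H_{\rm sh}$ and $\phi_{\rm sh}$ be the energy and field of the new shell of modes, and put $A^0=A_{j-1}+H_{\rm sh}$.
The shell has $\sum\lambda^2/\omega\le\gamma_{j-1}\Lambda_{j-1}/\zeta_{j-1}^2$ and $\sum\lambda^2\le\Lambda_{j-1}\sum\lambda^2/\omega$.
Combine the standard bound $(\phi_{\rm sh}^a)^2\le4(\sum\lambda^2/\omega)H_{\rm sh}+2\sum\lambda^2$ with (I), applied in the spectral representation of $\phi^a_{\rm sh}$.
The result is
\[
\pm\phi_{\rm sh}\cdot\sigma\le\varepsilon(A^0+\Lambda_j),\qquad\varepsilon=C\sqrt{\gamma_{j-1}} .
\]
For $j=0$ we start from the bare spin, with $A_{-1}=0$ and $W_{-1}=1$.
The same inequality then holds with $\varepsilon=Cp^{-3/2}$, because $\sum\lambda^2\le p$.

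The operator $A^0$ has a ground doublet and a gap of at least $\Lambda_j$.
By the min-max principle, $A_j$ has a ground doublet, and each of its eigenvalues is at least half the corresponding eigenvalue of $A^0$.
Moreover $A^0\le2A_j+\Lambda_j$, and ground states of $A_j$ have $\langle A^0\rangle\le C\varepsilon\Lambda_j$.
Applying Eq.~\eqref{eq:form} at $j-1$ to the ground state with $\mathbf L^3=1/2$ gives
\begin{equation}\label{eq:Wstep}
W_j=W_{j-1}\big(1+O(\sqrt\varepsilon)\big).
\end{equation}
Applying it to a general $\psi$, with $A_{j-1}/\Lambda_{j-1}\le2c_0(1+A_j/\Lambda_j)$, gives the form bound in (I).
This proves (I) at $j$.
We also have a weak form of (II),
\begin{equation}\label{eq:weak}
W_j\le2\zeta_j,\qquad\gamma_j\le Cp^{-1/2}.
\end{equation}

Finally, iterate the eigenvalue comparison.
A mode of frequency $\omega$ that was added $i$ steps earlier counts with frequency at least $2^{-i-1}\omega\ge\frac12\sqrt{\omega\Lambda_j}$.
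The number of modes grows only polynomially in $\beta\omega$, and $\beta\Lambda_j\ge M$, so
\begin{equation}\label{eq:trace}
\Tr e^{-\beta A_j/4}=2+o(1).
\end{equation}
Our task is now to improve Eq.~\eqref{eq:weak} to (II).
We drop the index $j$ where possible.

\subsection{Restoring the slow modes}

Let $\mathcal K_j$ be the convex set of RP kernels $K'$ with $\hat K_j\le\hat K'\le\hat K$.
These sets decrease with $j$.
Given $K'\in\mathcal K_j$, let $\varphi$ be Gaussian with covariance $K'-K_j$.
For Hermitian $X$ acting on the same space as $A$, define
\[
\Xi(X)=\E_\varphi\Tr\T\exp\Big[-\int_0^\beta\big(A-X-\varphi(t)\cdot\sigma\big)dt\Big].
\]
Up to a constant factor, $\Xi(h\cdot\sigma)$ is $z(x)$ for the kernel $K'$.
We claim that
\begin{equation}\label{eq:Xi}
\Xi(h\cdot\sigma)\ge2\cosh(W|x|),\qquad\Xi(X)\le e^{Cp^{-1/4}\beta\Lambda}\Tr e^{-\beta(3A/4-X)} .
\end{equation}
For $K'=K_j$, the first bound is Peierls' inequality.
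Along the segment from $K_j$ to $K'$, the derivative of $\log\Xi(h\cdot\sigma)$ is $\frac32\beta\int(K'-K_j)G_x$.
This is non-negative because both factors have non-negative Fourier coefficients.

For the second bound, (I) and rotation invariance give
\[
\varphi\cdot\sigma\le A/4+p^{-1/4}\Lambda+a|\varphi|^2,\qquad a=Cp^{1/4}\zeta^2/\Lambda .
\]
H\"older's inequality for traces then reduces the claim to bounding $\E\exp(a\int|\varphi|^2)$.
By Eqs.~\eqref{eq:disc} and~\eqref{eq:weak}, the covariance of $\varphi$ has eigenvalues at most $Cp^{-1/2}\Lambda/\zeta^2$ and trace at most $Cp^{-1/2}\beta\Lambda^2/\zeta^2$.
The expectation is thus at most $\exp(Cp^{-1/4}\beta\Lambda)$.

Taking $h$ along the third axis, Eq.~\eqref{eq:form} gives $h\cdot\sigma\le W|h|s^3+A/2+C\zeta^2|h|^2/\Lambda$.
With Eqs.~\eqref{eq:trace} and~\eqref{eq:Xi}, this yields
\begin{equation}\label{eq:zbound}
\Big|\log\frac{z(x)}{z(0)}-\log\cosh(W|x|)\Big|\le C\frac{\zeta^2|x|^2}{\beta\Lambda}+Cp^{-1/4}\beta\Lambda+o(1)
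\end{equation}
for every $K'\in\mathcal K_j$.
Now apply Eq.~\eqref{eq:A3} with $X=\Lambda\sigma^a/\zeta$ and $d=1/\Lambda$.
It shows that $\|\sigma^a\|_{1/\Lambda}\le C\zeta$ whenever $\zeta|h|\le\Lambda$.
The same is true at all earlier scales, and above $\Lambda_0$ we have $\|\sigma^a\|=1$.
Choosing the appropriate scale, we conclude that for all $K'\in\mathcal K_j$ and all $h$,
\begin{equation}\label{eq:point}
\|\sigma^a\|_d\le C\max\big(d^{-1/p},\,\zeta_j,\,|h|^{1/(p-1)}\big).
\end{equation}
By Eq.~\eqref{eq:A1}, this bounds every spin correlator pointwise.
For $\zeta|h|\le\Lambda$, each insertion costs $C\zeta$, apart from integrable singularities $(\Lambda d)^{-1/p}$.

As a first application, we remove the discretization error.
Let $K^\flat=K_j+K_j^<$.
Along the segment from $K^\flat$ to $K$, the derivative of $G_x^a$ is a double integral of $\delta_j$ against a connected four-point function.
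Eqs.~\eqref{eq:disc} and~\eqref{eq:point} give
\begin{equation}\label{eq:flat}
|G^a_x(t)-G^{\flat a}_x(t)|\le Cp^{-10}\zeta^2\qquad\text{for }\zeta|h|\le\Lambda,\quad\frac1{4p\Lambda}\le t\le\frac\beta2 .
\end{equation}

\subsection{The slow spin is still a qubit}

Call $h$ \emph{weak} if $\zeta|h|\le M^{-1/2}\Lambda$.
In this subsection and the next, thermal averages refer to $K^\flat$ and a weak field.
The Hamiltonian is $H^\flat=A+H_{\rm slow}-(\phi+h)\cdot\sigma$, where $\phi$ is now the slow field, and $\rho$ is its Gibbs state.

By Eqs.~\eqref{eq:trace} and~\eqref{eq:Xi}, subtracting an operator $X\le A/4+c$ from $H^\flat$ raises $\beta^{-1}\log\Tr e^{-\beta H^\flat}$ by at most $c+CM^{-1/2}\Lambda$.
We use this twice.
The first choice is $X=A/4$, together with the Peierls-Bogoliubov inequality.
The second is $X=\pm M^{-1/8}\Lambda(\sigma^a-Ws^a)/\zeta$, for which $c=CM^{-1/4}\Lambda$ by Eq.~\eqref{eq:form}, together with Eq.~\eqref{eq:A3}.
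The results are
\begin{equation}\label{eq:close}
\langle A\rangle\le CM^{-1/2}\Lambda,\qquad\|\sigma^a-Ws^a\|_{d_0}\le CM^{-1/8}\zeta,\qquad d_0\equiv M^{1/4}/\Lambda .
\end{equation}

For $0\le t\le\beta/2$, write $[X]_t=\rho^{t/\beta}X\rho^{1/2-t/\beta}$, regarded as a Hilbert-Schmidt vector.
For Hermitian $X$ and $X'$ we have $\langle X(t)Y(0)X'(-t')\rangle=([X]_t,Y[X']_{t'})$.
Integrating by parts twice, and using Eqs.~\eqref{eq:weak} and~\eqref{eq:point}, gives
\begin{equation}\label{eq:phi}
\zeta^2\langle|\phi|^2\rangle\le Cp^{-1/2}\Lambda^2,\qquad\big\|\phi^1[\sigma^2]_{1/\Lambda}\big\|_2^2\le Cp^{-1/2}\Lambda^2 .
\end{equation}
Since $s^a$ commutes with $A+H_{\rm slow}$, statement (I) and Eqs.~\eqref{eq:close} and~\eqref{eq:phi} bound the energy that it injects:
\[
\mathcal E\equiv\langle s^aH^\flat s^a-H^\flat\rangle\le C\zeta\,\langle|\phi+h|^2\rangle^{1/2}\langle1+A/\Lambda\rangle^{1/2}\le CM^{-1/2}\Lambda .
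\]
Jensen's inequality gives $\langle s^a(t)s^a(0)\rangle\ge e^{-t\mathcal E}$, and hence $\|[s^a]_{d_0}-[s^a]_0\|_2^2\le2d_0\mathcal E=o(1)$.

In correlators with spacing $d_0$ we may therefore replace $\sigma^a$ by $Ws^a$ and then bring the insertions together.
As $\langle1-P\rangle=o(1)$,
\begin{equation}\label{eq:pauli}
G^{\flat a}_x(d_0)=W^2+o(\zeta^2),\qquad\langle\sigma^a(d_0)\sigma^b(0)\sigma^c(-d_0)\rangle=i\epsilon_{abc}W^3+o(\zeta^3)
\end{equation}
for distinct $a,b,c$.

By hypothesis, $\int(\zeta|h|/\Lambda)^2d\pi\le CB^2M^{-2}$.
The fields that are not weak thus have probability $o(1)$, and by Eq.~\eqref{eq:point} they contribute $o(\zeta^2)$ to $G(d_0)$.
Eqs.~\eqref{eq:flat} and~\eqref{eq:pauli} now give
\begin{equation}\label{eq:GW}
G(d_0)=W^2+o(\zeta^2).
\end{equation}
Comparison with Eq.~\eqref{eq:IR} shows that $W\le(1+o(1))\zeta$.
This is the first half of (II).

\subsection{A qubit cannot ignore its bath}

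Suppose that $\gamma\ge p^{-10}$.
We show that
\begin{equation}\label{eq:goal}
W=(1+o(1))\zeta\qquad\text{and}\qquad\gamma\le Cp^{-7/10},
\end{equation}
which completes (II).
The idea is that a bath of this strength forces $G$ to be almost constant, since $K$ is a high power of $G$.
An almost constant $G$ is in turn compatible with the Pauli algebra only if the bath is weak.

\paragraph{The plateau.}
Define $t_*$ by $\int_0^{t_*}K^<=\hat K^<(0)/4$.
Then $1/(C\Lambda)\le t_*\le\beta/4$, and
\[
\int_{t_*}^{\beta/2}K\ge\hat K^<(0)/4\ge p^{-10}\Lambda^{1-2/p}/4 .
\]
By Eq.~\eqref{eq:IR}, the times beyond $t_1=p^{13}/\Lambda$ contribute at most $Cp^{-12}\Lambda^{1-2/p}$ to this integral.
Hence $t_*\le t_1$ and $t_1\kappa(G(t_*))\ge p^{-11}\Lambda^{1-2/p}$.
Taking the $(p-1)$th root gives $G(t_*)\ge\zeta^2(1-Cp^{-1}\log p)$.

Put $t_-=1/(p\Lambda)$ and $t_+=2\max(t_*,d_0)\le\beta/2$.
Eq.~\eqref{eq:IR} gives $G(t_-/4)\le\zeta^2(1+Cp^{-1}\log p)$.
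Since $G$ is convex and $t_+/t_*\le Cp^{1/32}$,
\[
G(t)=\zeta^2\big(1+O(p^{-9/10})\big)\qquad\text{for }t_-/4\le t\le t_+ .
\]
Together with Eq.~\eqref{eq:GW}, this proves the first part of Eq.~\eqref{eq:goal}.
Every $G_x^a$ is decreasing.
Markov's inequality and Eq.~\eqref{eq:flat} therefore provide a weak field for which
\begin{equation}\label{eq:plateau}
G_x^{\flat a}(t_-/4)-G_x^{\flat a}(t_+)\le Cp^{-9/10}\zeta^2\qquad(a=1,2,3).
\end{equation}
We work at this field.

\paragraph{The three-point function depends only on the cyclic order.}
Let $\Gamma(\tau_1,\tau_2,\tau_3)=\langle\T\sigma^1(\tau_1)\sigma^2(\tau_2)\sigma^3(\tau_3)\rangle$, and let $\Delta_i$ be the distance from $\tau_i$ to the nearest other time.
We claim that if all $\Delta_i\ge t_-$, then
\begin{equation}\label{eq:move}
|\partial\Gamma/\partial\tau_i|\le Cp^{-9/20}\zeta^3/\min(\Delta_i,t_+).
\end{equation}
Let the three arcs between the insertions have lengths $\ell,\ell'\le\ell''$.
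Every motion is a combination of changing $\ell$ at fixed $\ell'$ and changing $\ell'$ at fixed $\ell$.
Changing $\ell$ differentiates only the insertion $\sigma^a$ that lies between the arcs $\ell$ and $\ell''$.
Surround this insertion by a half circle which takes $3\ell/4$ from the first arc.
At least $\ell/4$ of each arc remains outside the half circle.

Cauchy-Schwarz between the two halves and Eq.~\eqref{eq:point} bound the derivative by $C\zeta^2f(3\ell/2)^{1/2}$, where $f=(G_x^{\flat a})''$.
We have $f(3\ell/2)\le f(\ell/2)$, because $\ell\le\beta/2$.
Since $f$ is decreasing, Eq.~\eqref{eq:plateau} gives $f(\ell/2)\le Cp^{-9/10}\zeta^2/\min(\ell,t_+)^2$.
This proves Eq.~\eqref{eq:move}.

As $\log(t_+/t_-)\le C\log p$, moving an insertion through a distance at most $t_+$, while keeping it at least $t_-$ from the others, changes $\Gamma$ by $o(\zeta^3)$.

\paragraph{The bath detects the order.}
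By Eq.~\eqref{eq:ibp}, for $0<t\le\beta/4$,
\begin{equation}\label{eq:ward}
\big([\sigma^3]_t,\phi^1[\sigma^2]_{1/\Lambda}\big)=\int_0^\beta K^<(\tau)\,\Gamma(\tau,-1/\Lambda,t)\,d\tau .
\end{equation}
Subtract this identity at $t=t_-$ from the one at $t=t_*$.
Eq.~\eqref{eq:plateau} gives $\|[\sigma^3]_{t_*}-[\sigma^3]_{t_-}\|_2\le Cp^{-9/20}\zeta$.
By Eq.~\eqref{eq:phi}, the left side therefore changes by at most $Cp^{-7/10}\zeta\Lambda$.

On the right side there are three kinds of $\tau$.
\begin{itemize}
\item Those within $t_-$ of one of the points $-1/\Lambda$, $t_-$, $t_*$ contribute at most $C\zeta^3t_-K^<(0)=o(\zeta^3)\hat K^<(0)$, by Eq.~\eqref{eq:point}.
\item For the remaining $\tau$ outside $[t_-,t_*]$, the cyclic order is preserved, and $\Gamma$ changes by $o(\zeta^3)$.
\item For the remaining $\tau$ inside $[t_-,t_*]$, the order is reversed.
Both configurations can be deformed to spacing $d_0$, so Eq.~\eqref{eq:pauli} shows that $\Gamma$ changes by $2iW^3+o(\zeta^3)$.
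\end{itemize}
By the definition of $t_*$, the right side changes by $(i/2+o(1))\zeta^3\hat K^<(0)=(i/2+o(1))\gamma\zeta\Lambda$.
Hence $\gamma\le Cp^{-7/10}$, and the induction is complete.

\subsection{Proof of Proposition~\ref{prop:single}}

We first check that $W_j=(1+o(1))\zeta_j$ for every $j$.
The upper bound has been proved.
The lower bound holds at $j=0$.
If $\gamma_j\ge p^{-10}$, it holds at $j$ and $j+1$, by Eqs.~\eqref{eq:goal} and~\eqref{eq:Wstep}.
If $\gamma_j<p^{-10}$, then $W_{j+1}/W_j\ge1-Cp^{-5/2}\ge c_0^{1/p}$, so $W_j/\zeta_j$ does not decrease in that step.

At $j_*$ we have $\zeta^2=(1+o(1))g$ and $M\le\beta\Lambda\le CM$.
Part (c) is then Eq.~\eqref{eq:zbound}.
Part (b) follows by integrating the square of Eq.~\eqref{eq:point} over time.

For part (a), use $D_\omega(t)\le2e^{-\omega t}$ for $t\le\beta/2$, and note that (II) gives $K_j^<(0)\le Cp^{-1/2}\Lambda_j^{2-2/p}$.
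Summing over shells,
\[
K(t)\le pe^{-p^2t}+Cp^{-1/2}\sum_{j<j_*}\Lambda_j^{2-2/p}e^{-c_0\Lambda_jt}+Cp^{-1/2}\Lambda_{j_*}^{2-2/p}\le Ct^{-2+2/p}.
\]
The constant $k$ obeys the same bound.
Thus $G(t)\le(C/p)^{1/(p-1)}t^{-2/p}$, and averaging over $t$ gives $\bar G\le(C/p)^{1/(p-1)}g\le(1-1/p)g$. \qed

\section{Cavity equations for the quenched system}\label{sec:cavity}

\subsection{Statement}

In this section $p$ and $\beta$ are fixed, and $o(1)$ refers to $N\to\infty$.
Let $y,w\in\mathbb R^{3N}$ have independent centered Gaussian entries of variances $\epsilon$ and $\eta$, respectively.
For a positive integer $n$, define
\begin{equation}
F_N(\epsilon,\eta,b)=\frac1{nN}\E\log\E_w\big[\E_yZ(y+w+b)\big]^n .
\end{equation}
The field $y$ is annealed, while $w$ is shared by $n$ real replicas.
Given the couplings, we draw $w$ with weight $[\E_yZ]^n$ and then draw $y$ with weight $Z$.
We call this the tilted law.
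The bracket $\langle\cdot\rangle$ is the thermal average followed by the average over $y$, at fixed $w$.

Let $R(t,t')=(3N)^{-1}\sum_{i,a}\sigma^a_i(t)\sigma_i^a(t')$ be the self-overlap.
Put $G_N(t)=\E\langle R(t,0)\rangle$ and $q_N=(3N)^{-1}\E\sum_{i,a}\langle\sigma_i^a\rangle^2$.
Gaussian integration by parts gives
\begin{equation}\label{eq:deriv}
\partial_\epsilon F_N=\tfrac32\bar G_N,\qquad\partial_\eta F_N=\tfrac32\big[\bar G_N+(n-1)q_N\big].
\end{equation}
The function $F_N$ is separately convex in $\sqrt\epsilon$, $\sqrt\eta$ and $b$.
The function $\chi_N$ is convex and 1-Lipschitz.

Any sequence of sizes thus has a subsequence along which $F_N\to F$ and $\E\chi_N\to\chi$ locally uniformly, and we always work along one.
By Gaussian concentration, $\chi_N\to\chi$ in probability.
We write $a\in\partial F$ to mean that $a$ lies between the one-sided derivatives of $F$.

Let $\rho_x$ be the Gibbs state in a field with $|x|\le r_0\sqrt N$.
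Let $\tilde\rho$ be any state, with magnetization $m\in\mathbb R^{3N}$.
Use $\tilde\rho$ as a trial state in the field $x+r\sqrt Nm/|m|$, and note that $Z(x)Z(-x)\ge Z(0)^2$.
This gives
\begin{equation}\label{eq:mag}
r|m|/\sqrt N\le\chi_N(r_0+r)+\chi_N(r_0)+D(\tilde\rho\|\rho_x)/N,
\end{equation}
where $D$ is the relative entropy.
Call $r_0$ \emph{admissible} if, for typical couplings, the event $|y+w+b|>r_0\sqrt N$ has exponentially small tilted probability.
For admissible $r_0$, set
\begin{equation}\label{eq:U}
U=\frac13\inf_{r>0}\Big[\frac{\chi(r_0+r)+\chi(r_0)}r\Big]^2 .
\end{equation}

\begin{proposition}\label{prop:cavity}
Fix $n,\epsilon,\eta,b$ and an admissible $r_0$.
There are an RP kernel $G$, a number $0\le k\le\kappa(U)$ for which $K=\kappa(G)-k$ is RP, and a random vector $\xi\in\mathbb R^3$, with the following properties.
Let $z$ and $G_x$ be the single-spin quantities for $K$.
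Put $z_\epsilon(x)=\E_yz(x+y)$, where now $y\in\mathbb R^3$, and put $m=\nabla\log z_\epsilon$.

(a) Given $\xi$, draw $y$ with weight $z(\xi+b+y)$, and let $\pi$ be the law of $\xi+b+y$.
Then $G=\int G_x\,\pi(dx)$ and $\E|y|^2=3\epsilon+3\epsilon^2\bar G$.

(b) With $\theta=\beta^2k+\eta$, we have $\E|\xi|^2\le C\theta\big(1+n^2\theta\bar G+n|b|\bar G^{1/2}\big)$ for an absolute constant $C$.

(c) $\E\,m^3(\xi+b)\in\partial_bF$.
If $\epsilon>0$, then $\frac32\bar G\in\partial_\epsilon F$.
If $\eta>0$, then $\frac32[\bar G+(n-1)q]\in\partial_\eta F$ for some $0\le q\le\frac13\E|m(\xi+b)|^2$.
\end{proposition}

Write $H=H'-\sum_a\Phi^a\sigma_N^a$, where $H'$ does not involve site $N$.
The \emph{cavity system} is that of $H'$, with its own tilted law.
By the non-commutative Khintchine inequality, $\E\|\Phi^a\|=O(\sqrt N)$.
The cavity system therefore has the same $F$, $\chi$ and admissible radii as the full one.
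Secs.~\ref{sec:factor} and~\ref{sec:static} concern the cavity system, and convergence is in probability.
Below, $Y$ denotes a product of a bounded number of norm-one spin operators at given times.

\subsection{The self-overlap factorizes}\label{sec:factor}

For every site $i$, axis $a$ and frequency $\omega\in\{0,1,\dots,\omega_0\}$, attach a probe qubit with Pauli matrices $\mu$ and Hamiltonian $\frac\omega2\mu^3-\lambda_\omega\mu^1\sigma_i^a$.
Take $\lambda_\omega\in[\lambda,2\lambda]$, and let $O_\omega$ be the average of $\mu^1\sigma_i^a$ over $i$ and $a$.

The free energy per site is convex in $\lambda_\omega$ and has bounded slope.
Its second derivative is at least $9\beta^2N$ times the Duhamel variance of $O_\omega$, including the fluctuations of $y$ and $w$.
The free energy also concentrates over the couplings.
By the usual convexity argument~\cite{Pan}, the Duhamel second moment of $O_\omega-\E\langle O_\omega\rangle$ tends to zero on average over the $\lambda_\omega$.
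This moment dominates the square of the norm $\|\cdot\|_{\beta/2}$, so Eq.~\eqref{eq:A2} extends the conclusion to every $\|\cdot\|_d$.

We may therefore let $\omega_0\to\infty$ and $\omega_0\lambda\to0$ slowly with $N$, and choose the $\lambda_\omega$, so that
\begin{equation}\label{eq:probe}
\lambda^{-1}\big\|O_\omega-\E\langle O_\omega\rangle\big\|_d\to0\qquad\text{for every $\omega$ and $d>0$.}
\end{equation}
Once their free partition function is divided out, the probes change $\log Z$ by $o(N)$, uniformly in the fields.
We keep them from now on, in both the cavity system and the full system.
Passing to a subsequence, $G_N$ converges to an RP kernel $G$.

A free probe has autocorrelation function $D_\omega$.
Expanding in the coupling of one probe at a time gives
\[
\langle\T O_\omega(t)Y\rangle=\lambda_\omega\int_0^\beta D_\omega(t-t')\langle\T R(t,t')Y\rangle\,dt'+O(\lambda^2).
\]
Set $f(t,t')=\langle\T[R(t,t')-G_N(t-t')]Y\rangle$.
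By Eqs.~\eqref{eq:probe} and~\eqref{eq:A1}, $\int D_\omega(t-t')f(t,t')dt'\to0$ whenever $t$ differs from the times in $Y$.
The functions $f$ are bounded and symmetric.
Away from coincident times they are equicontinuous, being restrictions of bounded analytic functions.

Let $f$ now be any limit of these functions.
The $D_\omega$ with integer $\omega$ span a dense subspace of the even functions on the circle, so $f(t,t+s)+f(t,t-s)=0$ almost everywhere.
By symmetry, $f_s(t)\equiv f(t,t+s)$ obeys $f_s(t)=-f_s(t-s)$.
For irrational $s/\beta$, this forces every Fourier coefficient of $f_s$ to vanish.
Thus $f=0$.
We conclude that, uniformly in $Y$,
\begin{equation}\label{eq:factor}
\langle\T R(t,t')Y\rangle-G(t-t')\langle\T Y\rangle\to0
\end{equation}
when $t$ and $t'$ differ from each other and from the times in $Y$.

We also need Eq.~\eqref{eq:factor} with $R^{p-1}$ and $G^{p-1}$ in place of $R$ and $G$.
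Here the $p-1$ factors share their times, but for most terms they act on distinct sites.
Separate them one at a time, by amounts $\delta_1\gg\delta_2\gg\cdots$.
The slope $-G_N'(0)=(3N)^{-1}\sum\E\langle\sigma_i^aH\sigma_i^a-H\rangle$, with fields and probes included in $H$, is $O(1)$.
So $1-G_N(\delta)=O(\delta)$, and by Eq.~\eqref{eq:A4} the separation causes an error that is small uniformly in $N$.
We can then apply Eq.~\eqref{eq:factor} to each factor.

\subsection{What remains is static and classical}\label{sec:static}

Let $X=N^{-1}\sum_i\varsigma_i\sigma_i^a$, with arbitrary signs $\varsigma_i$.
Conjugating the spin part of the Hamiltonian by $e^{i\vartheta NX}$ gives a trigonometric polynomial in $\vartheta$, of degree at most $2p$ and norm $O(N)$.
Bernstein's inequality gives $\|[H,X]\|=O(1)$ and $\|[X,[H,X]]\|=O(1/N)$.
In the eigenbasis of $H$, one checks that
\[
\beta\|[H,X]\|_{\beta/2}^2\le\langle[X,[H,X]]\rangle .
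\]
Eq.~\eqref{eq:A2} then shows that $\|[H,X]\|_d\to0$ for every $d>0$.

Integrate $\partial_tX(t)=[H,X](t)$ inside a correlator, and optimize over the signs.
This gives, uniformly in $Y$,
\begin{equation}\label{eq:static}
\frac1N\sum_i\big|\langle\T[\sigma_i^a(t)-\sigma_i^a(t')]Y\rangle\big|\to0 .
\end{equation}
For the integration we may take $Y$ to be a product of Pauli matrices, which is all we use.
Crossing one of its factors affects only a bounded number of sites.
Thus a spin at a random site that appears only once can be moved to time zero.

Next choose $l$ uniformly from $\{1,\dots,l_0\}$, and measure $l$ random sites along random coordinate axes.
Let $\Pi_\alpha$ be the projectors onto the outcomes.
On the unmeasured sites put $m_i^a(\alpha)=\langle\sigma_i^a\Pi_\alpha\rangle/\langle\Pi_\alpha\rangle$, and put $m_i^a(\alpha)=0$ on the measured ones.
The pinning lemma~\cite{Mon,BH} states that, for a fixed number of further random sites and axes,
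\begin{equation}\label{eq:pin}
\E\Big|\Big\langle\prod\sigma_i^a\Big\rangle-\sum_\alpha\langle\Pi_\alpha\rangle\prod m_i^a(\alpha)\Big|=O(l_0^{-1/2}).
\end{equation}
Indeed, the entropy of one new outcome given $l$ earlier ones decreases with $l$ and lies in $[0,\log2]$.
Its decrements therefore average to $O(1/l_0)$, and Pinsker's inequality applies.

Let $u(\alpha)$ be the average of $m_i^a(\alpha)^2$ over $i$ and $a$, and let $q_0$ be the atom of the spectral measure of $G$ at $\omega=0$.
We claim that for fixed $l_0$, with $\alpha$ drawn with probability $\langle\Pi_\alpha\rangle$,
\begin{equation}\label{eq:ubar}
u(\alpha)\le\bar u+o(1),\qquad\bar u\equiv\min(U,q_0).
\end{equation}
Outcomes with small $\langle\Pi_\alpha\rangle$ can be ignored, since there are at most $2^{l_0}$ outcomes.

For the bound by $U$, let $\rho_y$ be the Gibbs state at given $y$.
The state $\tilde\rho_y=\rho_y^{1/2}\Pi_\alpha\rho_y^{1/2}/\Tr\rho_y\Pi_\alpha$ satisfies $D(\tilde\rho_y\|\rho_y)\le-\log\Tr\rho_y\Pi_\alpha$.
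Average its magnetization over $y$, with weight $\Tr\rho_y\Pi_\alpha$.
The result is $\langle\sigma_i^a(\beta/2)\Pi_\alpha(0)\rangle/\langle\Pi_\alpha\rangle$, which is close to $m_i^a(\alpha)$ by Eq.~\eqref{eq:static}.
Eq.~\eqref{eq:mag} now gives the bound.

For the bound by $q_0$, take times $t_j\in(0,\beta/2)$ and real coefficients with $\sum_jc_j=1$.
By Eq.~\eqref{eq:static}, $\langle\Pi_\alpha\rangle m_i^a(\alpha)$ is close to $\sum_jc_j\langle\sigma_i^a(t_j)\Pi_\alpha(0)\rangle$.
By Cauchy-Schwarz, the square of the latter is at most
\[
\langle\Pi_\alpha\rangle\sum_{j,j'}c_jc_{j'}\langle\sigma_i^a(t_j)\Pi_\alpha(0)\sigma_i^a(-t_{j'})\rangle .
\]
Averaging over $i$ and $a$ and using Eq.~\eqref{eq:factor}, we get $u(\alpha)\le\sum c_jc_{j'}G(t_j+t_{j'})+o(1)$.
Write $G(t)=\int_{\mathbb R}e^{-\omega t}\tilde\mu(d\omega)$.
The functions $e^{-\omega t_j}$ span a dense subspace of $L^2(\tilde\mu+\delta_0)$, by uniqueness of Laplace transforms.
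The infimum of the last sum is therefore $\tilde\mu(\{0\})=q_0$.

We now let $l_0\to\infty$ slowly with $N$, and shrink the vectors $m(\alpha)$ so that $u(\alpha)\le\bar u$ holds exactly.
This changes them by $o(1)$ in mean square.
Set $k=\kappa(\bar u)$.
Since $G-\bar u$ is RP, so is $K=\kappa(G)-k$.

\subsection{Adding one spin}

The cavity field $\Phi^a$ is a sum of strings of weight $p-1$.
Its Gaussian coefficients are independent of the cavity system and have total variance $p/3$.
Replacing each $\sigma_i^a$ by $m_i^a(\alpha)$ turns it into a Gaussian number $\Phi^a(\alpha)$, of variance at most $k$.

Draw $\alpha$ with probability $\langle\Pi_\alpha\rangle$, and add to $\Phi(\alpha)$ an independent Gaussian that brings its variance up to $k$.
Let $\nu$ be the law of $\beta$ times the resulting vector, given all couplings and $w$.
Averaged over the couplings in $\Phi$, the measure $\nu$ is Gaussian with variance $\beta^2k$.

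For distinct times, we claim that in $L^2$
\begin{equation}\label{eq:moments}
\Big\langle\T\prod_j\Phi^{a_j}(t_j)\Big\rangle-\int\nu(dx)\,\E_\phi\prod_j\big(\phi^{a_j}(t_j)+x^{a_j}/\beta\big)\to0,
\end{equation}
where $\phi$ has covariance $K$.
To see this, expand both terms in Wick products of the couplings in $\Phi$.
In the first term, a contraction gives $\kappa(R(t,t'))$ up to $O(1/N)$, and Sec.~\ref{sec:factor} replaces this by $\kappa(G(t-t'))$.
In the second term, a contraction gives $K+k=\kappa(G)$ exactly.
The uncontracted factors have coefficients $\langle\T\prod_j\sigma_{I_j}(t_j)\rangle$ in the first term and $\sum_\alpha\langle\Pi_\alpha\rangle\prod_jm_{I_j}(\alpha)$ in the second.
These agree in mean square over the strings $I_j$, by Eqs.~\eqref{eq:static} and~\eqref{eq:pin}.
The $L^2$ norm of a Wick polynomial is controlled by this mean square, which proves Eq.~\eqref{eq:moments}.

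Let $\mathcal D$ be the ratio of $\E_yZ$ in the full system to that in the cavity system, at fixed $w$.
The probes of site $N$ have a vanishing effect and can be dropped.
Expand $\mathcal D$ in powers of the fields acting on site $N$.
By Wick's theorem, the term of order $l$ has $L^r$ norm at most $C_r^l/\sqrt{l!}$, uniformly in $N$.
So Eq.~\eqref{eq:moments} can be summed, and
\[
\mathcal D=\mathcal D'+o(1),\qquad\mathcal D'=\int z_\epsilon(x+w_N+b)\,\nu(dx).
\]
The same reasoning applies with $\sigma_N^a$ or $\sigma_N^a(t)\sigma_N^a(0)$ inserted.
Inserting $R(t,0)$ simply multiplies the result by $G(t)$.

Both $\mathcal D$ and $\mathcal D'$ have bounded moments of all orders.
Both are at least $2$, the former by the Peierls-Bogoliubov inequality.
We may thus replace $\mathcal D$ by $\mathcal D'$ in normalized averages.

In the full system, the cavity law of $w$ is reweighted by $\mathcal D^n$.
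So draw $x^1,\dots,x^n$ from $\nu$, and reweight the joint law of all variables by
\begin{equation}\label{eq:density}
\frac{\prod_{i=1}^nz_\epsilon(x^i+w_N+b)}{\E_w^{\rm cav}\,\mathcal D'^{\,n}}\le\prod_{i=1}^n\frac{z_\epsilon(x^i+w_N+b)}{z_\epsilon(0)} .
\end{equation}
The inequality holds because $z_\epsilon$ is smallest at the origin.
Let $\xi$ be a subsequential limit of $x^1+w_N$ under the reweighted law.
The density has bounded moments, so all the averages we need converge.

By symmetry, site $N$ has the same autocorrelation function as the average site.
This gives the first identity in (a), and the second is integration by parts in $y$.
Part (c) follows from Eq.~\eqref{eq:deriv} and convexity, with Jensen's inequality for the bound on $q$.

For part (b), put $S^2=\E|\xi|^2$.
Convexity gives $\log[z_\epsilon(x)/z_\epsilon(0)]\le x\cdot m(x)$, and Eq.~\eqref{eq:zfacts} gives $\E|m(\xi+b)|^2\le3\bar G$.
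By Eq.~\eqref{eq:density}, the reweighting therefore has relative entropy at most $n(S+|b|)\sqrt{3\bar G}+o(1)$.
Before the reweighting, $x^1+w_N$ is Gaussian with variance $\theta$.
If $\theta=0$ there is nothing to prove.
Otherwise, the entropy inequality applied to $|x^1+w_N|^2/4\theta$ gives
\[
S^2/4\theta\le\tfrac32\log2+n(S+|b|)\sqrt{3\bar G},
\]
which implies (b). \qed

\section{Selecting the paramagnetic solution}\label{sec:selection}

We now combine the two propositions.
From here on $N\to\infty$ has been taken along an arbitrary subsequence, and $o(1)$ again refers to $p\to\infty$, uniformly in $\beta$.

\subsection{Removing the annealed field}\label{sec:descent}

For $\beta\ge1$, consider the statement
\begin{equation}\label{eq:P}
e(h)\le1.1\,h^{p/(p-1)}\qquad\text{for all }h\ge200\,\beta^{-1+1/p}.
\end{equation}
It holds at $\beta=1$, because $e(h)\le h$.
Assume it at some $\beta\ge1$.
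The entropy per qubit lies between $0$ and $\log2$, so $\chi_N(\beta h)$ is within $\log2$ of $\beta$ times its zero-temperature counterpart.
Hence
\begin{equation}\label{eq:chi}
\chi(r)\le1.1\max(\sqrt g\,r,200)^{p/(p-1)}+\log2 .
\end{equation}
This is the step that fails for the annealed model, in which the distribution of the couplings depends on temperature.

Take $n=1$, $\eta=0$, $0<\epsilon g<200$ and $\sqrt g\,|b|\le B$.
The tilt of $y$ is subquadratic by Eq.~\eqref{eq:chi}, while its Gaussian cost is quadratic.
So $r_0=C_B/\sqrt g$ is admissible, with $C_B$ independent of $p$ and $\beta$.
Choosing $r=100(r_0+200/\sqrt g)$ in Eq.~\eqref{eq:U} gives, for large $p$,
\begin{equation}\label{eq:Usmall}
U\le0.45\,g,\qquad\beta^2gk\le\tfrac p3(0.45)^{p-1}=o(1).
\end{equation}
Suppose that the kernel in Proposition~\ref{prop:cavity} has $\bar G\le g$.
Then $g\E|\xi|^2=o(1)$, and $g\int|x|^2d\pi$ is bounded in terms of $B$.
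Thus Proposition~\ref{prop:single} applies.
We now show that $\bar G\le g$ always holds.

For large $\epsilon$ this follows directly.
Let $m_y$ be the magnetization of the $N$-qubit system at given $y$.
Integration by parts gives
\[
\E\,y\cdot m_y=3N\epsilon\bar G_N,\qquad\E|y|^2=3N(\epsilon+\epsilon^2\bar G_N).
\]
By Eq.~\eqref{eq:mag}, $|m_y|^2/3N$ is asymptotically at most $U$.
Cauchy-Schwarz gives $\bar G_N^2\le U(\bar G_N+1/\epsilon)$ in the limit, and so $\limsup\bar G_N\le U+1/\epsilon$.
For $\epsilon g\ge2$, both one-sided derivatives $\partial^\pm_\epsilon F$ are therefore at most $\frac32(0.95)g$.

To reach smaller $\epsilon$, suppose that $\partial_\epsilon^+F(\epsilon)\le\frac32g$.
Then $\bar G\le g$, and Proposition~\ref{prop:single}(a) improves this to
\begin{equation}\label{eq:descent}
\partial_\epsilon^-F(\epsilon)\le\tfrac32\bar G\le\tfrac32(1-1/p)g .
\end{equation}
Since $F$ is convex in $\sqrt\epsilon$, we have $\sqrt{\epsilon'}\,\partial^+_\epsilon F(\epsilon')\le\sqrt\epsilon\,\partial_\epsilon^-F(\epsilon)$ for $\epsilon'<\epsilon$.
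The supposition thus propagates to all $\epsilon'\in[(1-1/p)^2\epsilon,\epsilon]$.
By iteration, Eq.~\eqref{eq:descent} and Proposition~\ref{prop:single} hold for all $0<\epsilon g<200$.

We record what Proposition~\ref{prop:single}(b) says about $z_\epsilon$.
By Eq.~\eqref{eq:zfacts}, $\log[z(x)/z(0)]\le C(1+\sqrt g|x|)^{3/2}$.
The convergence in part (c) therefore survives Gaussian averaging.
Next, $\Delta z_\epsilon/3z_\epsilon$ at $x$ is the tilted mean of $\bar G_{x+y}$, and the tilted mean of $|y|^2$ is $3\epsilon+\epsilon^2\Delta z_\epsilon/z_\epsilon$.
Combining these with part (b) gives the first of the bounds
\begin{equation}\label{eq:linear}
\Delta z_\epsilon(x)/z_\epsilon(x)\le Cg(1+\sqrt g\,|x|),\qquad|m(x)|\le Cg|x| .
\end{equation}
The second follows from the first and Eq.~\eqref{eq:zfacts}, using the Hessian bound when $\sqrt g|x|\le1$ and the gradient bound otherwise.

\subsection{Lowering the temperature}

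Take $b=0$.
For a three-dimensional Gaussian, $\E\cosh(\sqrt g|y|)=(1+\epsilon g)e^{\epsilon g/2}$.
Recall that $g\E|\xi|^2=o(1)$.
Proposition~\ref{prop:single}(c) and Eq.~\eqref{eq:linear} then give, for almost every $\epsilon$ with $1\le\epsilon g<200$,
\[
\partial_\epsilon F=\E\frac{\Delta z_\epsilon(\xi)}{2z_\epsilon(\xi)}=g\Big[\frac12+\frac1{1+\epsilon g}+o(1)\Big].
\]
For $\epsilon g\le1$ we have $\partial_\epsilon F\le\frac32g$.
Integrating,
\[
F(\epsilon)-F(0)\le\tfrac12\epsilon g+\log(1+\epsilon g)+\tfrac32+o(1).
\]

Shifting the Gaussian and using the convexity of $\log Z$ shows that, for every field $x$,
\begin{equation}\label{eq:shift}
\E_yZ(y)^n\ge e^{-|x|^2/2\epsilon}Z(x)^n .
\end{equation}
With $n=1$, this gives $\chi(r)\le r^2/2\epsilon+F(\epsilon)-F(0)$.
Let $\tilde r=\sqrt g\,r\in[100,200]$, and choose $\epsilon g=\tilde r$.
Since the subsequence was arbitrary,
\[
\beta\,e(r/\beta)\le\tilde r+\log(1+\tilde r)+3\le1.1\,\tilde r\le1.1\,\tilde r^{\,p/(p-1)}=1.1\,\beta\,(r/\beta)^{p/(p-1)} .
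\]
This extends Eq.~\eqref{eq:P} to fields half as large, and in particular proves it at $2\beta$.
Only $B=0$ was needed, so the threshold on $p$ is absolute.
By induction, Eq.~\eqref{eq:P} holds for every $\beta\ge1$.
This is Theorem~\ref{thm:main}(b), and it makes Sec.~\ref{sec:descent} unconditional.

\subsection{Equation of state and entropy}

Take $\epsilon g=1/p$.
By Eq.~\eqref{eq:descent}, this changes $F$ by at most $3/(2p)$ from its value at $\epsilon=0$.
By Proposition~\ref{prop:single}(c), $\log[z_\epsilon(x)/z_\epsilon(0)]$ is within $o(1)$ of $\log\cosh(\sqrt g|x|)$ for bounded $\sqrt g|x|$.
Both functions are convex, so their gradients are within $o(\sqrt g)$.
Proposition~\ref{prop:cavity}(c), Eq.~\eqref{eq:linear} and $g\E|\xi|^2=o(1)$ give
\[
\partial_bF=\sqrt g\,[\tanh(\sqrt g\,b)+o(1)]
\]
for almost every $|b|\le B/\sqrt g$.
Integrating proves Theorem~\ref{thm:phase}(a).

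For part (b), display the temperature by writing $Z_\beta$.
The entropy is at least the second R\'enyi entropy, and $Z_{2\beta}(2b)\le Z_\beta(b)^2$.
Therefore
\[
S\ge\log\frac{Z_\beta(0)^2}{Z_{2\beta}(0)}\ge\log\frac{Z_{2\beta}(2b)}{Z_{2\beta}(0)}-2\log\frac{Z_\beta(b)}{Z_\beta(0)} .
\]
Take $b=B\beta^{1/p}$.
By part (a), the expectation of the right side per qubit is $\log\cosh2B-2\log\cosh B+o(1)$.
This tends to $\log2$ as $B\to\infty$. \qed

\subsection{Absence of replica order}

Let $\beta\ge1$, and suppose that $u\equiv\chi'(0^+)^2/3$ is positive.
By Eq.~\eqref{eq:Usmall}, $u\le0.45\,g$.
We obtain a contradiction by coupling so many replicas that this magnetization would dominate their response.
Take $b=0$ and $n=\lceil4g/u\rceil$, so that $4g\le nu\le5g$.

Since $\chi_N(r)\le r$, the admissible radius can be made arbitrarily small by taking $\epsilon\le\epsilon_0$ and $\eta\le\eta_0$ small.
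Choose these so that $U\le1.1u\le g/2$, $\epsilon_0g<200$ and $g\eta_0\le2^{-p}(u/g)^2$.
Then
\[
g\theta\le\tfrac p3(U/g)^{p-1}+g\eta_0=o(1)\,(u/g)^2,\qquad n^2g\theta=o(1).
\]
Whenever $\bar G\le g$, Proposition~\ref{prop:cavity}(b) thus gives $\E|\xi|^2\le C\theta$, and Proposition~\ref{prop:single} applies.

At $\eta=0$ the function $F$ does not depend on $n$, and Eq.~\eqref{eq:descent} holds.
By convexity in $\sqrt\epsilon$ and continuity in $\eta$, we have $\partial_\epsilon^+F(\epsilon_0,\eta)\le\frac32g$ for all sufficiently small $\eta$.
The descent of Sec.~\ref{sec:descent} then gives $\bar G\le g$ for these $\eta$ and all $0<\epsilon\le\epsilon_0$.
By Eq.~\eqref{eq:linear},
\[
q\le Cg^2\theta\le u/4,\qquad\text{and hence}\qquad\partial_\eta F\le\tfrac32(g+nu/4)\le\tfrac34nu
\]
for almost every such $\eta$.
Integrating and letting $\epsilon\to0$, we find $F(0,\eta)-F(0,0)\le\frac34nu\eta$.

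On the other hand, apply Eq.~\eqref{eq:shift} to $w$.
Since $\chi(r)\ge\sqrt{3u}\,r$,
\[
F(0,\eta)-F(0,0)\ge\sup_r\Big[\chi(r)-\frac{r^2}{2n\eta}\Big]\ge\tfrac32nu\eta .
\]
This is a contradiction, so $\chi'(0^+)=0$.

For $\beta<1$, the same argument works with $g$ replaced by $1$ and with $\epsilon=0$.
In this case $u\le1/3$, $\bar G\le1$ and $|m(x)|\le3|x|$ hold trivially, and Proposition~\ref{prop:single} is not needed.

Every subsequential limit $\chi$ thus has zero slope at the origin.
By convexity of $\chi_N$, this is the first statement of Theorem~\ref{thm:main}(a).

For the second statement, apply Eqs.~\eqref{eq:static} and~\eqref{eq:pin} and the bound $u(\alpha)\le U+o(1)$ to the original system.
None of these used the probes.
With $\epsilon=\eta=b=r_0=0$ we have $U=0$, so $u(\alpha)\to0$ in probability.
Eq.~\eqref{eq:pin} for pairs of sites then gives
\[
\limsup_{N\to\infty}\E\langle Q^2\rangle=\limsup_{N\to\infty}\frac1{9N^2}\sum_{i\ne j}\sum_{a,a'}\E\langle\sigma_i^a\sigma_j^{a'}\rangle^2=O(l_0^{-1/2}),
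\]
and $l_0$ is arbitrary. \qed

\section{Conclusion}

For large fixed $p$, the spin SYK model realizes the scenario of Ref.~\cite{BS23} with no external field.
Its annealed free energy is wrong at low temperature, yet it has no replica order at any temperature.
The mechanism is that the slow part of each spin remains a qubit at every scale.
A field can freeze only one of its three components, and the power $p-1$ in Eq.~\eqref{eq:kappa} makes the resulting feedback too weak to sustain order.

Several parts of the picture in Ref.~\cite{SW} remain unproved here.
Our $p_0$ is far from the predicted value of $5$.
We obtain the scaling dimension $1/p$ from the equation of state, but not the conformal form of the two-point function or the Schwarzian theory.
Our results also concern equilibrium only, and do not exclude metastable states with extensive excess free energy.

\appendix

\section{Trace inequalities}\label{app}

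Let $\rho$ be the Gibbs state of a Hamiltonian $H$.
For $0<d\le\beta/2$, let $\|X\|_d$ be the Schatten norm of $\rho^{d/2\beta}X\rho^{d/2\beta}$ with exponent $\beta/d$.
(The symbol $\|\cdot\|_2$ in the main text is the Hilbert-Schmidt norm.)
By H\"older's inequality, $\|X\|_d$ is non-increasing in $d$ and at most the operator norm $\|X\|$.

If each $t_j$ is at distance at least $d_j$ from all the other times, H\"older's inequality also gives
\begin{equation}\label{eq:A1}
\Big|\Big\langle\T\prod_jX_j(t_j)\Big\rangle\Big|\le\prod_j\|X_j\|_{d_j},
\end{equation}
where $d_j=0$ stands for the operator norm.
The three-lines theorem for Schatten norms, applied to $\rho^{\,\tau/2}X\rho^{\,\tau/2}$ with $0\le\operatorname{Re}\tau\le1/2$, gives
\begin{equation}\label{eq:A2}
\|X\|_d\le\|X\|^{1-2d/\beta}\,\|X\|_{\beta/2}^{2d/\beta}.
\end{equation}

For bounded Hermitian $X$, put $\Psi(X)=\beta^{-1}\log[\Tr e^{-\beta(H-X)}/\Tr e^{-\beta H}]$.
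Then
\begin{equation}\label{eq:A3}
\|X\|_d\le d^{-1}\exp\big[d\max_\pm\Psi(\pm X)\big].
\end{equation}
To prove this, normalize $\Tr e^{-\beta H}=1$.
For complex $|\tau|\le1$, the Trotter formula and H\"older's inequality bound the Schatten $\beta/d$ norm of $e^{-d(H-\tau X)}$ by $\exp[d\Psi(X\operatorname{Re}\tau)]$.
By convexity of $\Psi$, this is at most the exponential in Eq.~\eqref{eq:A3}.
Cauchy's estimate gives the same bound for the derivative at $\tau=0$, which is $\int_0^d\rho^{t/\beta}X\rho^{(d-t)/\beta}dt$.

In the eigenbasis of $H$, the operator $d\,\rho^{d/2\beta}X\rho^{d/2\beta}$ is obtained from this integral by multiplying each matrix element by $(d\omega/2)/\sinh(d\omega/2)$, where $\omega$ is the energy difference.
This factor is the Fourier transform of a probability density.
The multiplication is therefore an average of unitary conjugations and cannot increase the norm, as in Ref.~\cite{HK}.

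Finally, consider a correlator of norm-one operators in which a Pauli matrix $\sigma$ has an empty interval of length $d\le\beta/2$ on one side.
Moving $\sigma$ into that interval by $\delta\le d/2$ changes the correlator by at most
\begin{equation}\label{eq:A4}
2\big[1-\langle\sigma(\delta)\sigma(0)\rangle\big]^{d/2\beta}.
\end{equation}
To see this, let $X=\rho^{\delta/\beta}\sigma-\sigma\rho^{\delta/\beta}$.
Its Schatten $\beta/\delta$ norm is at most $2$.
The Hilbert-Schmidt norm of $\rho^{1/2-\delta/\beta}X$ is at most $[2-2\langle\sigma(\delta)\sigma(0)\rangle]^{1/2}$.
Interpolating between these bounds the Schatten $\beta/d$ norm of $\rho^{(d-\delta)/\beta}X$ by Eq.~\eqref{eq:A4}, and H\"older's inequality finishes the argument.

\end{document}
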